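\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Can a tracking algorithm create a potential well?\\ Drift and diffusion of crowded particles linked by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single particle trajectories are built by linking unlabeled points in successive frames, and in a crowded region a finite fraction of the links is wrong. We compute the drift and diffusion maps that result. The particles are independent and follow an overdamped Langevin equation with isotropic diffusion and bounded Lipschitz coefficients. They are all detected, with a Gaussian localization error, and are linked by least-squares assignment. We take the limit of many particles at fixed crowding $\theta(x)$, the ratio of the step variance to the squared interparticle distance. The measured diffusion tensor is then expressed, at every crowding, through one universal function $G_d(\theta)$. So is the measured drift, at every crowding at equilibrium and below an explicit threshold out of equilibrium. At equilibrium and without localization error, dimension two is exceptional. There the measured drift is the true drift multiplied by $G_2'(\theta)$, a factor of modulus less than one, which we prove positive for $\theta\le 1/(8\pi)$. Wrong links therefore produce no drift where there is none. In dimension three or more, under the same assumptions, they turn every strict local minimum of the diffusion coefficient in a drift-free region into a fictitious potential well.
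\end{abstract}

\section{Introduction}
Large ensembles of short single particle trajectories (SPTs) are converted into maps of drift and diffusion by averaging the recorded displacements and their squares around each point \cite{HozePNAS,HH}. Regions where the arrows of the drift map converge are interpreted as potential wells. They have been reported for receptors, channels and lipids on neuronal membranes \cite{HozePNAS,Parutto}. Hoze and Holcman \cite{HH} asked whether such wells could be produced by tracking, and studied the question by adding a Gaussian localization error to a Langevin trajectory. The effect of localization error on energy landscapes is examined further in \cite{Bogdan}, and the relation between measured drift and diffusion at equilibrium in \cite{Ronceray}.

In the model of \cite{HH}, successive points of a trajectory belong to the same particle. A microscope, however, records unlabeled points, and the links are usually obtained by minimizing the sum of squared displacements \cite{CG,Jaqaman}. This rule favors short steps, a bias that has motivated methods which avoid it \cite{Chertkov,Bi}. It fails most often in dense regions, which is where wells are found. Kunisky and Niles-Weed \cite{KNW} proved that a positive fraction of the links is wrong once the step is comparable to the interparticle distance. Error counts for more general laws are given in \cite{SO}, low density error rates in \cite{Corr}, and the posterior law of the links is studied in \cite{FWY}. We know of no computation of the measured drift field in this regime. It does not follow from the number of errors, nor from the limit law of a rescaled link, because a displacement is of order $\sqrt{\Delta t}$ while its mean is of order $\Delta t$.

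In this article, we compute the limit of the estimators of \cite{HH} when they are applied to least-squares links between independent, isotropically diffusing particles (Theorem \ref{main}). The diffusion tensor and the divergence of the density-weighted drift are obtained at every crowding. The entire drift is obtained at every crowding at equilibrium, and below an explicit threshold otherwise. The answer to the question of \cite{HH} then depends on the dimension (Theorem \ref{wells}). At equilibrium and without localization error, wrong links on a flat membrane only multiply each arrow by a scalar of modulus less than one. In a volume they can create a well. Localization error can create converging arrows on a membrane too.

Several ideas come from the theory of random matchings. The scale invariance that singles out dimension two also governs the matching of two independent samples \cite{BC,AGT}. Subadditive bounds and stationary transport plans are developed in \cite{BB,HS}, and the dependence of the cost on boundary conditions is studied in \cite{HW,Xu}. The counting of improving cycles follows \cite{KNW}. The main difficulty here is to prove that the links are isotropic at all densities. As in \cite{NS,KR}, we superpose optimal configurations and study the infinite paths on which they differ. In \cite{KR} these paths are excluded by modifying independent weights, which are not available here. We bound their number by an entropy argument instead.

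The article is organized as follows. Section 2 describes the model and states the limit formulas, which are derived in section 3. Section 4 applies them to potential wells. The appendices contain the analysis of a homogeneous medium.

\section{Estimation of a stochastic process from linked frames}
\subsection{Stochastic model and tracking algorithm}
We consider $N$ independent particles in $\R^d$, $d\ge1$, which follow the It\^o equation
\begin{equation}
dX=a(X)\,dt+\sqrt{2D(X)}\,dB_t .
\end{equation}
The drift $a$ and the scalar $\sqrt D$ are bounded and Lipschitz. The initial density $\rho$ is bounded, positive and $C^1$. We say that the system is \emph{at equilibrium} if the process started from $\rho$ is reversible. In that case $\rho a=\nabla(\rho D)$. Two successive frames contain the points
\[
Y_i=X_i(0)+\sigma\eta_i,\qquad Y_i'=X_i(\Delta t)+\sigma\eta_i',
\]
where $\eta_i,\eta_i'$ are independent standard Gaussian vectors. The tracking algorithm selects a permutation $\Pi$ that minimizes $\sum_i|Y'_{\Pi(i)}-Y_i|^2$, with ties broken uniformly. It reports the displacements $\Delta Y_i=Y'_{\Pi(i)}-Y_i$.

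We let $N\to\infty$ with
\begin{equation}\label{scaling}
h=N^{-1/d},\qquad \Delta t=\tau h^2,\qquad \sigma^2=\kappa\Delta t,
\end{equation}
where $\tau>0$ and $\kappa\ge0$ are fixed and $D+\kappa>0$ everywhere. The \emph{crowding} at $x$ is the step variance in units of the squared interparticle distance,
\begin{equation}
\theta(x)=(N\rho(x))^{2/d}\,(2D(x)\Delta t+2\sigma^2)=2\tau\rho(x)^{2/d}(D(x)+\kappa).
\end{equation}
We also put $\theta_{\max}=2\tau(\sup\rho)^{2/d}(\sup D+\kappa)$.

\subsection{Empirical estimators and their limit}
When many independent pairs of frames are pooled, the estimators of \cite{HH} measure
\begin{equation}
a_N(x)=\frac{\E[\Delta Y_1\mid Y_1=x]}{\Delta t},\qquad
D_N(x)=\frac{\E[\Delta Y_1\otimes\Delta Y_1\mid Y_1=x]}{2\Delta t}.
\end{equation}
A local average of the data is an integral of $\rho_Na_N$ or $\rho_ND_N$ against a weight, where $\rho_N\to\rho$ is the density of $Y_1$.

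Their limits involve the following homogeneous model. Let $(x_i)$ be a Poisson process of unit intensity and let $y_i=x_i+\xi_i$, with independent steps $\xi_i\sim\mathcal N(0,\theta I)$. We write $\omega=\{(x_i,y_i)\}$, $c_{ij}=|y_j-x_i|^2$ and $Q_L=[-L/2,L/2)^d$. Let $C_L$ be the minimum of $\sum_ic_{i\Pi(i)}$ over permutations of the particles with $x_i\in Q_L$. The minimal cost is subadditive in the set of particles and at most $\sum|\xi_i|^2$. Hence the limit
\begin{equation}\label{defG}
G(\theta)=G_d(\theta)=\lim_{L\to\infty}\frac{\E C_L}{dL^d}=\inf_{L}\frac{\E C_L}{dL^d}
\end{equation}
exists. We write $F(\theta)=G(\theta)/\theta$.

\begin{theorem}\label{main}
Under the assumptions of section 2.1, define
\begin{equation}\label{obs}
D_{\obs}=(D+\kappa)F(\theta),\qquad
a_{\obs}=a+\frac1\rho\nabla\big(\rho\,(D_{\obs}-D)\big).
\end{equation}
In the limit \eqref{scaling}:
\begin{enumerate}
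\item[(i)] $\rho_ND_N\to\rho D_{\obs}I$ against bounded continuous functions;
\item[(ii)] $\dv(\rho_Na_N)\to\dv(\rho a_{\obs})$ in the sense of distributions;
\item[(iii)] if the system is at equilibrium, or if $\theta_{\max}<1/(8\pi)$, then $\rho_Na_N\to\rho a_{\obs}$ in the sense of distributions.
\end{enumerate}
\end{theorem}

The following properties of $G$ are proved in appendix C. Statements about $G'$ hold almost everywhere.

\begin{proposition}\label{propG}
\begin{enumerate}
\item[(i)] $G$ is locally Lipschitz on $(0,\infty)$, the ratio $F$ decreases strictly from $1$ to $0$, and $|G'|\le\sqrt F<1$.
\item[(ii)] If $d\ge2$, then $G'\ge0.09$ on $(0,1/(8\pi)]$.
\item[(iii)] If $d=2$, then $F(\theta)=1-\frac\pi2\theta+o(\theta)$ and $G'(\theta)=1-\pi\theta+o(\theta)$ as $\theta\to0$.
\end{enumerate}
\end{proposition}

\subsection{Optimal links in a homogeneous medium}\label{homog}
A random array indexed by the particles of $\omega$ is called \emph{stationary} if its joint law with $\omega$ is invariant under translations. It may involve additional randomness, and its conditional expectation given $\omega$ is again stationary. Mean values per unit volume are denoted by
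\[
\av{f_i}=\E\sum_{x_i\in Q_1}f_i,\qquad \av{f_{ij}}=\E\sum_{x_i\in Q_1}\sum_jf_{ij}.
\]
For stationary $f\ge0$ we have the mass transport identity $\av{f_{ij}}=\av{f_{ji}}$.

A \emph{plan} is a stationary array $m_{ij}\ge0$ whose rows and columns sum to one. Its second moment is $S(m)=\av{m_{ij}(y_j-x_i)\otimes(y_j-x_i)}$ and its cost is $\tr S(m)$. For example, we can tile $\R^d$ by a uniformly shifted grid of cubes of side $L$, group the particles according to the cube containing $x_i$, and link each group optimally. This \emph{block plan} has cost $\E C_L/L^d$. The next result is proved in appendices A and B.

\begin{proposition}\label{iso}
Every plan has cost at least $dG(\theta)$. Every plan with this cost, called optimal, satisfies $S(m)=G(\theta)I$. If $\theta<1/(8\pi)$, there is only one optimal plan, and it is a function of $\omega$.
\end{proposition}

We shall use the following compactness property. Suppose that random configurations of particles converge in law to $\omega$, together with their two frames, and that each carries a one-to-one linking of its frames. Suppose also that, for each bounded set, the mean total squared length of the links with an end in this set stays bounded. The links are then tight as a point process in $\R^d\times\R^d$. The mean number of links longer than $R$ with an end in a given bounded set is $O(R^{-2})$, so no link is lost in the limit. Every joint limit is therefore a one-to-one linking of $\omega$, and Fatou's lemma applies to its second moment. Applied to block plans, this shows that optimal plans exist.

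\section{Computing the measured diffusion tensor and drift}
\subsection{The diffusion tensor}\label{secdiff}
For $z\in\R^d$, let $\omega_h^z=\{((Y_i-z)/h,(Y_i'-z)/h)\}$ be the magnified configuration around $z$. Given $X_i(0)=x'$, the vectors $(Y_i-x')/h$ and $(Y'_i-x')/h$ have uniformly Gaussian tails, and $X_i(\Delta t)-x'=\sqrt{2D(x')}B_{\Delta t}+O(h^2)$ in $L^2$. We apply the Poisson approximation of independent points and the displacement theorem. As $h\to0$ and $z\to x$, the configuration $\omega_h^z$ and its two frames converge in law to the homogeneous model with intensity $\rho(x)$ and step variance $2\tau(D(x)+\kappa)$.

After a dilation by $\rho(x)^{1/d}$, this is the model of section \ref{homog} with $\theta=\theta(x)$. Its optimal plans therefore have second moment $g(x)I$ per unit volume, where
\[
g=\rho^{1-2/d}G(\theta)=2\tau\rho D_{\obs}.
\]

\emph{Upper bound.} We link the particles separately in the cubes of a uniformly shifted grid of side $Lh$. Since $\Pi$ does at least as well,
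\[
h^{d-2}\,\E\sum_i|\Delta Y_i|^2\le\int L^{-d}\,\E\, C_L(\omega_h^z)\,dz .
\]
The cost $C_L$ is an almost surely continuous function of the configuration. It is bounded by the cost of the true links, which is uniformly integrable, so the integrand converges for each $z$. The integrand is also bounded by the same expression with the true links. That expression converges to $2d\tau\rho(D+\kappa)$, both pointwise and in integral. Dominated convergence, first as $h\to0$ and then as $L\to\infty$, gives
\begin{equation}\label{upper}
\limsup_{h\to0}h^{d-2}\,\E\sum_i|\Delta Y_i|^2\le d\int g .
\end{equation}

\emph{Local lower bound.} Define the measures
\begin{align*}
\mu_h(A)&=h^{d-2}\,\E\sum_i 1_{\{Y_i\in A,\ |\Delta Y_i|\le\sqrt h\}}\,\Delta Y_i\otimes\Delta Y_i,\\
\nu_h(A)&=h^{d-2}\,\E\sum_i\big(1_{\{Y_i\in A\}}+1_{\{Y_i+\Delta Y_i\in A\}}\big)|\Delta Y_i|^2 .
\end{align*}
By \eqref{upper}, every sequence $h\to0$ has a subsequence along which they converge vaguely, say to $\mu$ and $\nu$. Let $\dot\mu$ be the density of the absolutely continuous part of $\mu$. For almost every $x$, the differentiation theorem and a diagonal argument give $\delta_h\to0$ such that
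\[
\delta_h/h\to\infty,\qquad \delta_h^{-d}\mu_h(x+Q_{\delta_h})\to\dot\mu(x),\qquad \delta_h^{-d}\nu_h(x+Q_{2\delta_h})=O(1).
\]
We choose $z$ uniformly in $x+Q_{\delta_h-h}$ and consider $\omega_h^z$ with the links of $\Pi$. The bound on $\nu_h$ allows us to use the compactness property. Every limit is stationary because $\delta_h/h\to\infty$. It is thus a plan $m^x$, and $S(m^x)\le\dot\mu(x)$ as symmetric matrices. By Proposition \ref{iso} and \eqref{upper},
\[
d\int g\le\int\tr\dot\mu\le\tr\mu(\R^d)\le\liminf\tr\mu_h(\R^d)\le\limsup h^{d-2}\,\E\sum_i|\Delta Y_i|^2\le d\int g .
\]

All these inequalities are equalities. Hence $\mu$ has no singular part, no mass escapes to infinity, and $m^x$ is optimal for almost every $x$. The nonnegative matrix $\dot\mu(x)-S(m^x)$ has zero trace, so $\dot\mu(x)=S(m^x)=g(x)I$. We also obtain
\begin{equation}\label{long}
h^{d-2}\,\E\sum_i|\Delta Y_i|^21_{\{|\Delta Y_i|>\sqrt h\}}\to0 .
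\end{equation}
Since $(2N\Delta t)^{-1}=h^{d-2}/(2\tau)$, this proves Theorem \ref{main}(i).

\subsection{The divergence of the drift, and the drift at equilibrium}
Let $\varphi$ be a smooth compactly supported vector field, and let $\mathcal I(p,p')$ be its line integral along the segment from $p$ to $p'$. We compare the current carried by the reported links with the current carried by the true ones:
\[
J_N=\frac1{N\Delta t}\E\sum_i\mathcal I(Y_i,Y'_{\Pi(i)}),\qquad
J_N^0=\frac1{N\Delta t}\E\sum_i\mathcal I(Y_i,Y'_i).
\]
Taylor's formula gives $\mathcal I(p,p+v)=\varphi(p)\cdot v+\frac12\nabla\varphi(p):v\otimes v+O(|v|^2\min(1,|v|))$. By part (i) and \eqref{long},
\begin{equation}
\int\varphi\cdot a_N\,\rho_N=J_N-\int\rho D_{\obs}\dv\varphi+o(1).
\end{equation}
For a true link, we expand $\varphi$ around $X=X_i(0)$. With an error $O(h^3)$ in mean,
\[
\mathcal I(Y_i,Y_i')=\varphi(X)\cdot(Y_i'-Y_i)+\tfrac12\nabla\varphi(X):(Y_i'-Y_i)\otimes(Y_i'+Y_i-2X).
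\]
The terms $\sigma^2\eta_i'\otimes\eta_i'$ and $-\sigma^2\eta_i\otimes\eta_i$ cancel in expectation, and the other noise terms have mean zero. Therefore $J_N^0\to\int\rho\,(a\cdot\varphi+D\dv\varphi)$, and
\begin{equation}\label{current}
\int\varphi\cdot a_N\,\rho_N=\int\varphi\cdot a_{\obs}\,\rho+(J_N-J_N^0)+o(1).
\end{equation}

If $\varphi=\nabla f$, the sums in $J_N$ and $J_N^0$ both equal $\sum_i(f(Y_i')-f(Y_i))$. This proves Theorem \ref{main}(ii). At equilibrium, exchanging the two frames preserves the law of the data and reverses all links, reported or true. Since $\mathcal I(p',p)=-\mathcal I(p,p')$, we have $J_N=J_N^0=0$ for every $\varphi$. This proves the first case of Theorem \ref{main}(iii).

\subsection{The drift out of equilibrium}
We now assume that $\theta_{\max}<1/(8\pi)$. Each cycle of $\Pi$ of length $k\ge2$ defines a closed polygon $Y_i\to Y'_{\Pi(i)}\to Y_{\Pi(i)}\to\cdots$. The quantity $N\Delta t(J_N-J_N^0)$ is the mean total circulation of $\varphi$ around these polygons. For a particle $i$ in such a cycle, let $hP_i$ be the perimeter of the polygon, and put $A_i=(kh^2)^{-1}\oint dp\otimes(p-Y_i)$. For a fixed point, put $P_i=0$ and $A_i=0$. The matrix $A_i$ is antisymmetric, $|A_i|\le P_i^2$, and
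\begin{equation}\label{area}
J_N-J_N^0=\frac{h^d}{\tau}\,\E\sum_i\nabla\varphi(Y_i):A_i+O(h\,\E P_1^3).
\end{equation}

We first show that the polygons are small. Put $x_j=Y_j/h$, $\xi_j=(Y_j'-Y_j)/h$ and $\bar s^2=2\tau(\sup D+\kappa)$. Number the particles of a cycle so that $Y_j'$ is linked to $Y_{j+1}$, and let $l_j=x_{j+1}-x_j$, with indices modulo $k$. The cycle costs no more than the true links, so
\begin{equation}\label{gain}
\sum_j\big(2\xi_j\cdot l_j-|l_j|^2\big)\ge0 .
\end{equation}
Moreover, $P_1\le\sum_j(2|\xi_j|+|l_j|)$. The intensity of the pairs $(x_j,\eta_j)$ is at most $(\sup\rho)\,dx$ times the standard Gaussian law. The exponential martingale inequality gives
\[
\E\, e^{p\cdot\xi_j}\le e^{\bar s^2|p|^2/2+Ch|p|}.
\]
This bound holds under the dominating measure for each value of $x_j$, and it also holds under the unconditional law of a particle.

We bound the indicator of \eqref{gain} by the exponential of its left-hand side divided by $4\bar s^2$. We integrate over particles $2,\dots,k$ in the variables $l_1,\dots,l_{k-1}$, and then over particle $1$. For small $h$, the probability that particle $1$ lies in a cycle of length $k$ is thus at most $2q_h^{k-1}$, where
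\[
q_h=(\sup\rho)\int e^{-|l|^2/(8\bar s^2)+Ch|l|}\,dl\longrightarrow(8\pi\theta_{\max})^{d/2}<1 .
\]
We repeat the computation with the additional factors $e^{c(2|\xi_j|+|l_j|)}$, using H\"older's inequality with an exponent close to one and then taking $c>0$ small. The ratio of the geometric series stays below one. Hence $\E e^{cP_1}$ is bounded as $h\to0$.

In \eqref{area}, it is therefore enough to treat $A_i\chi(P_i)$, where $\chi$ is a continuous cutoff with compact support. The measures $h^d\,\E\sum_iA_i\chi(P_i)\delta_{Y_i}$ have uniformly bounded densities. We take a vague limit and magnify around a typical point $x$ as in section \ref{secdiff}, choosing $\delta_h$ so that the averages of these measures also converge. The quantity $A_i\chi(P_i)$ is a bounded, local and almost surely continuous function of the particles and links. The limit density at $x$ is thus its mean per unit volume for the optimal plan $m^x$.

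By the uniqueness in Proposition \ref{iso}, the joint law of this plan and its configuration is invariant under reflections. An antisymmetric matrix invariant under all reflections is zero. Hence $J_N-J_N^0\to0$, and \eqref{current} completes the proof of Theorem \ref{main}.

\section{Physical and fictitious potential wells}
\subsection{Converging arrows on a membrane and in a volume}
\begin{theorem}\label{wells}
Assume that the system of section 2.1 is at equilibrium, with arbitrary crowding.
\begin{enumerate}
\item[(i)] If $d=2$, then almost everywhere
\begin{equation}\label{plane}
a_{\obs}=G_2'(\theta)\Big(a+\frac{\sigma^2}{\Delta t}\nabla\log\rho\Big),
\end{equation}
where the product is read as zero when the bracket vanishes. In particular, if $\sigma=0$, the measured drift is collinear with $a$ and $|a_{\obs}|\le\sqrt{F(\theta)}\,|a|$. It then has the orientation of $a$ wherever $\theta\le1/(8\pi)$.
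\item[(ii)] Suppose that $\sigma=0$ and that $a=0$ in a connected open set. In this set, $a_{\obs}=-\nabla\big(U(D(x))\big)$ for a locally Lipschitz function $U$. This function is strictly increasing if $d\ge3$, constant if $d=2$, and strictly decreasing if $d=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
At equilibrium, \eqref{obs} reduces to $\rho a_{\obs}=\nabla(\rho D_{\obs})$. If $d=2$, then $\rho D_{\obs}=G(\theta)/(2\tau)$ and $\theta=2\tau\rho(D+\kappa)$, so that $\nabla\theta=2\tau(\rho a+\kappa\nabla\rho)$. The chain rule for Lipschitz functions gives \eqref{plane}. The other claims in (i) follow from Proposition \ref{propG}.

In (ii), $\rho D$ equals a constant $c$ in the given set. Thus $\theta=2\tau c^{2/d}D^{1-2/d}$ and $a_{\obs}=D\,\nabla(F(\theta))$. We define $U$ by
\[
U'(D)=-D\,\frac{d}{dD}F\big(2\tau c^{2/d}D^{1-2/d}\big).
\]
The conclusion follows because $F$ is locally Lipschitz and strictly decreasing.
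\end{proof}

In dimension three, a patch of slow diffusion without any drift is thus recorded as a potential well, whose level sets are those of $D$. With correct links the measured drift in this patch would vanish. Such a system is obtained, for any smooth positive $D$ that is constant outside a ball, by taking $\rho\propto e^{-V}/D$ and $a=-D\nabla V$. Here $V$ vanishes on the patch, has bounded first and second derivatives and grows linearly at infinity.

On a membrane, wrong links still affect the energy of a true well. For constant $D>0$ at equilibrium, the depth in units of $kT$ between a point $x_0$ and a denser point $x_1$ is $\log(\rho(x_1)/\rho(x_0))$. Since $a_{\obs}/D_{\obs}=\nabla\log G(\theta)$, the measured depth is
\begin{equation}
\log\frac{G(\theta(x_1))}{G(\theta(x_0))}=\log\frac{\rho(x_1)}{\rho(x_0)}-\log\frac{F(\theta(x_0))}{F(\theta(x_1))}.
\end{equation}
It is strictly smaller than the true depth, for every value of $\kappa$.

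\subsection{Immobile particles and localization error}
Immobile particles correspond to $a=0$, $D=0$ and $\kappa>0$. They are at equilibrium for any density $\rho$. On a membrane, \eqref{plane} gives $a_{\obs}=G_2'(\theta)(\sigma^2/\Delta t)\nabla\log\rho$. For $\theta\le1/(8\pi)$, the arrows point up the density gradient, whatever the shape of the cluster.

The term $(\sigma^2/\Delta t)\nabla\log\rho$ is already present with correct links. It is an instance of Tweedie's formula \cite{Efron}: given a recorded point, the true position is more likely to lie on the side of higher density. It does not appear in \cite{HH}, where the true position is taken to be centered at the recorded one. It is of second order in $\sigma$ at fixed $\Delta t$, but it cannot be neglected when $\sigma^2$ is comparable to $D\Delta t$. Its dependence on $\Delta t$ agrees with the criterion proposed in \cite{HH} for recognizing a fixed particle.

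\subsection{Removing the tracking error}
Suppose that $d\ge2$, that $\sigma$ is calibrated, and that $\theta_{\max}<1/(8\pi)$ is known in advance. The density $\rho$ is measured without any linking, and $G$ is invertible on $(0,1/(8\pi)]$ by Proposition \ref{propG}. Whether or not the system is at equilibrium, the physical process is recovered from the limit maps by
\begin{equation}
D=\frac{G^{-1}\big(2\tau\rho^{2/d}D_{\obs}\big)}{2\tau\rho^{2/d}}-\kappa,\qquad
a=a_{\obs}-\frac1\rho\nabla\big(\rho\,(D_{\obs}-D)\big).
\end{equation}
On a membrane with $D=0.1\,\mu\mathrm m^2/\mathrm s$, $\Delta t=50$ ms and $\sigma=30$ nm, the threshold is about $3.4$ visible particles per $\mu\mathrm m^2$.

\section{Discussion and Conclusion}
Least-squares linking replaces the crowding $\theta$ by the smaller value $G(\theta)$. At equilibrium, or when $\theta_{\max}<1/(8\pi)$, it leaves the probability current $\rho a-\nabla(\rho D)$ unchanged. These two facts determine the measured drift. In dimension two and without localization error, the crowding is proportional to $\rho D$, whose gradient at equilibrium is $\rho a$. This is why wrong links create no arrows in that case, which supports the interpretation of wells in \cite{HozePNAS,HH} as far as linking is concerned. The conclusion does not extend to dimension three or to localization error.

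Two questions remain open within the model. We have not proved that $G_2'>0$ for all $\theta>1/(8\pi)$, so a reversal of true arrows at high crowding is not excluded. Out of equilibrium and above the threshold, we have determined only the divergence of $\rho_Na_N$. The analysis concerns one-step statistics and gives no rate of convergence. It does not cover anisotropic diffusion, motion blur, missed detections or a finite search radius.

\section{Appendices}
\subsection*{Appendix A: dual potentials in a homogeneous medium}
The construction below is an analogue of the corrector in stochastic homogenization.

\begin{lemma}\label{dual}
There are functions $u_i,v_j$ of $\omega$ such that $r_{ij}=c_{ij}-u_i-v_j$ is nonnegative and stationary, $\av{r_{ii}}<\infty$, and every plan of finite cost satisfies
\begin{equation}\label{slack}
\tr S(m)=dG(\theta)+\av{m_{ij}r_{ij}} .
\end{equation}
If $\theta<1/(8\pi)$, the array $u$ itself can be chosen stationary.
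\end{lemma}

\begin{proof}
\emph{Construction.} For a finite set of particles with optimal permutation $\Pi$, put
\begin{equation}\label{chain}
u_i=\min\sum_{k=1}^n\big(c_{i_{k-1}\Pi(i_k)}-c_{i_k\Pi(i_k)}\big)\le0,\qquad v_{\Pi(i)}=c_{i\Pi(i)}-u_i .
\end{equation}
The minimum is over $n\ge0$ and distinct $i=i_0,\dots,i_n$. Closed chains have nonnegative sums by optimality, and this gives $r_{ij}\ge0$. Moreover, $\sum_i(u_i+v_i)$ is the minimal cost.

We do this in each cube of a uniformly shifted grid of side $L$, and put $r_{ij}=0$ for particles in different cubes. The resulting array is stationary, its joint law with $\omega$ is invariant under $x\mapsto-x$, and
\begin{equation}\label{rbound}
\av{r_{ii}}\le d(\theta-G),\qquad r_{ij}\le c_{ij}+c_{ji}+r_{ii}+r_{jj}.
\end{equation}
These bounds make the arrays tight, as marks on pairs of particles. We take a limit in law along a sequence $L\to\infty$ and then its conditional expectation given $\omega$. Stationarity, symmetry, positivity and \eqref{rbound} are preserved. Any bounded set lies in a single cube with probability tending to one, so $c_{ij}-r_{ij}$ still has the form $u_i+v_j$. The differences of $u$ and of $v$ are stationary, and
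\begin{equation}\label{incr}
v_j-v_i\le c_{ij}+r_{ii},\qquad u_i-u_j\le c_{ij}+r_{jj}.
\end{equation}

\emph{Sublinear growth.} For $z\in\mathbb Z^d$, let $K(z)=\min_i(r_{ii}+|x_i-z|^2+|y_i-z|^2)$. Let $V(z)=v_i$ for the minimizing particle, with ties broken by $|x_i-z|$. For $\lambda\ge1$, the number of particles with $|x_i|^2+|y_i|^2\le\lambda$ is a Poisson variable with mean of order $\lambda^{d/2}$. If $K(0)>2\lambda$, all of them have $r_{ii}>\lambda$. The Poisson tail bound and Markov's inequality give
\[
\Prob(K(0)>2\lambda)\le e^{-c\lambda^{d/2}}+C\av{1_{\{r_{ii}>\lambda\}}},
\]
so $K(0)$ is integrable. By \eqref{incr}, $|V(z')-V(z)|\le3(K(z)+K(z')+|z-z'|^2)$. The increments of $V$ are thus stationary and integrable, and they have mean zero by the symmetry $x\mapsto-x$. Each unit translation is ergodic for $\omega$. The $L^1$ ergodic theorem along the coordinate directions gives
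\begin{equation}\label{sub}
\E|V(z)-V(0)|=o(|z|).
\end{equation}

\emph{Proof of \eqref{slack}.} Let $t_i$ be the distance from $x_i$ to the complement of $Q_L$, and let $\tilde v_i$ be $v_i-V(0)$ truncated to $[-t_i,t_i]$. Put $f_{ij}=v_j-v_i$ and $\tilde f_{ij}=\tilde v_j-\tilde v_i$. Then
\begin{equation}\label{trunc}
\tilde f_{ij}\le(f_{ij})_++|x_j-x_i|,\qquad|\tilde f_{ij}|\le|f_{ij}|+|x_j-x_i| .
\end{equation}
Since $\tilde v$ has finite support, $\sum_{i,j}m_{ij}\tilde f_{ij}=0$. The terms with $x_i\notin Q_L$ contribute $o(L^d)$ in mean, because they satisfy $|\tilde f_{ij}|\le t_j\le|x_j-x_i|$ and $\av{m_{ij}|x_j-x_i|}<\infty$.

Consider the pairs with $x_i\in Q_L$, weighted by $m_{ij}$. The quantities $v_i-V(\lfloor x_i\rfloor)$, $f_{ij}$ and $x_j-x_i$ are tight by stationarity. By \eqref{sub}, the pairs with $\tilde f_{ij}\ne f_{ij}$ have mean total weight $o(L^d)$. The first bound in \eqref{trunc} is integrable by \eqref{incr}. Letting $L\to\infty$, we get $\av{m_{ij}\max(f_{ij},-R)}\ge0$ for every $R$. Hence $\av{m_{ij}|f_{ij}|}<\infty$, and the second bound in \eqref{trunc} gives $\av{m_{ij}f_{ij}}=0$.

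Since $c_{ij}=r_{ij}+c_{ii}-r_{ii}+f_{ij}$, we obtain \eqref{slack} with the constant $d\theta-\av{r_{ii}}$. This constant is at least $dG$ by \eqref{rbound}. It is at most $dG$, as we see by taking block plans for $m$.

\emph{Low crowding.} We return to a finite set of particles. Along a minimizing chain in \eqref{chain} with $n\ge1$, reassign $y_{\Pi(i_k)}$ to $x_{i_{k-1}}$. This changes the cost by $u_i$. Let $\phi(j)$ be the index of the point $x$ now assigned to $y_j$. Under $\phi$, the index $i$ has two preimages, $i_n$ has none, and every other index has one. The orbit $j_0=i_n$, $j_{k+1}=\phi(j_k)$ therefore reaches $j_p=i$ through distinct indices. Resetting $\phi(j_k)=j_k$ for $k<p$ gives a permutation, which costs at least as much as $\Pi$. Thus $|u_i|\le\Gamma_i$, where
\[
\Gamma_i=\sup\sum_{k<p}\big(2\xi_{j_k}\cdot l_k-|l_k|^2\big),\qquad l_k=x_{j_{k+1}}-x_{j_k}.
\]
The supremum is over $p\ge0$ and all distinct particles $j_0,\dots,j_p=i$ of $\omega$. We have $\E e^{(2\xi\cdot l-|l|^2)/(4\theta)}=e^{-|l|^2/(8\theta)}$, so the Mecke formula gives
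\[
\av{e^{\Gamma_i/(4\theta)}}\le\sum_{p\ge0}(8\pi\theta)^{dp/2}.
\]
If $\theta<1/(8\pi)$, this is finite. We can then carry $u$ along with $r$ through the limit and the conditional expectation.
\end{proof}

\subsection*{Appendix B: isotropy of the optimal links}
\begin{lemma}\label{paths}
Let $m$ be an optimal plan which is a function of $\omega$. Let $H$ be the bipartite graph formed by the edges $x_iy_j$ with $0<m_{ij}<1$. Almost surely, $H$ is empty or is a single doubly infinite path. If $\theta<1/(8\pi)$, it is empty.
\end{lemma}

The idea is to perturb the steps by a small independent noise. Along each path, the change in $u$ must then follow a random walk made of the noise on that path. It must also be almost the same at neighboring points. With two paths, the noise on one would therefore predict the noise on the other.

\begin{proof}
\emph{Step 1: $H$ is a union of paths.} By \eqref{slack}, $r=0$ on $H$. The alternating sum of the costs around a cycle of $H$ would vanish. Given the $x_i$, each such sum is a nondegenerate Gaussian variable, so $H$ is a forest. In any cube it has at most as many edges as vertices. By stationarity its mean degree is at most two. Every vertex of $H$ has degree at least two, so all degrees equal two. The components are doubly infinite paths, along which $m$ alternates between two values $\alpha$ and $1-\alpha$.

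Suppose that the lemma fails. We fix $\alpha_0>0$ and keep only the paths with $\alpha_0\le\alpha\le1-\alpha_0$. For small $\alpha_0$, with positive probability we keep at least two paths, or at least one in the case $\theta<1/(8\pi)$. We orient the paths independently at random. From now on, a \emph{site} is an index $i$ such that $x_i$ lies on a kept path. The next two vertices after $x_i$ are denoted by $y_{j(i)}$ and $x_{Ti}$. By mass transport, the bijection $T$ preserves $\av{\cdot}$ on the sites.

\emph{Step 2: perturbation.} Let $(\xi_i')$ be an independent copy of the steps. Let $\omega^\varepsilon$ have the same points $x_i$ and the steps $\sqrt{1-\varepsilon^2}\,\xi_i+\varepsilon\xi_i'$. It has the law of $\omega$. We denote by $u^\varepsilon,r^\varepsilon$ the arrays of Lemma \ref{dual} for $\omega^\varepsilon$, and put $w=u^\varepsilon-u$.

The array $m$ is also a plan for $\omega^\varepsilon$. It is independent of $\xi'$, so its cost there is $dG+O(\varepsilon^2)$. By \eqref{slack}, $\av{m_{ij}r^\varepsilon_{ij}}\le C\varepsilon^2$. For a site $i$ and $j=j(i)$, we use the identity $u_{Ti}-u_i=c_{Ti,j}-c_{ij}-r_{Ti,j}+r_{ij}$ in both configurations. It gives
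\begin{equation}\label{walk}
w_{Ti}-w_i=\varepsilon\zeta_i+e_i,\qquad\zeta_i=-2\xi'_{j}\cdot(x_{Ti}-x_i),
\end{equation}
where $e_i=2(1-\sqrt{1-\varepsilon^2})\,\xi_j\cdot(x_{Ti}-x_i)+r^\varepsilon_{ij}-r^\varepsilon_{Ti,j}$. Since $m\ge\alpha_0$ on the kept edges, $\av{|x_{Ti}-x_i|^2}<\infty$ and $\av{|e_i|}\le C\varepsilon^2$.

For small $\delta>0$, put $\ell=\lceil\delta/\varepsilon^2\rceil$, $b=\delta^{3/4}$ and
\[
Z_i=\varepsilon\sum_{k<\ell}\zeta_{T^ki},\qquad R_i=\sum_{k<\ell}|e_{T^ki}|,\qquad\mbox{so that}\quad|w_{T^\ell i}-w_i-Z_i|\le R_i .
\]
We say that a property holds at \emph{most} sites if the density of the sites where it fails tends to zero as $\varepsilon\to0$ and then $\delta\to0$. Given $\omega$ and the orientations, $Z_i$ is a centered Gaussian variable. By Birkhoff's theorem for $T$, its variance divided by $\delta$ has a positive limit as $\varepsilon\to0$, which does not depend on $\delta$. Also $\av{R_i}\le C\delta$ for $\varepsilon^2\le\delta$. Since $\delta\ll b\ll\sqrt\delta$,
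\begin{equation}\label{most}
|Z_i|>7b\quad\mbox{and}\quad R_i\le b\quad\mbox{at most sites.}
\end{equation}

Number the particles by increasing $|x_i|$. Any measurable function $f$ of $\omega$ can be approximated in probability by functions of $(x_i)$ and finitely many steps that are continuous in these steps. As $\omega^\varepsilon$ has the law of $\omega$, it follows that
\begin{equation}\label{cont}
f(\omega^\varepsilon)\to f(\omega)\quad\mbox{in probability as }\varepsilon\to0 .
\end{equation}
If $\theta<1/(8\pi)$, then $w$ is stationary. By \eqref{cont} and the invariance under $T$, both $|w_i|$ and $|w_{T^\ell i}|$ are at most $b$ at most sites. This contradicts \eqref{most} and proves the last claim of the lemma.

\emph{Step 3: two colors.} In the general case, we color the kept paths red or blue independently with equal probabilities, and discard the blue ones if there is no red one. The blue sites have a density $\beta>0$ that does not depend on $\varepsilon$ or $\delta$. For a blue site $i$, let $i^*$ be the nearest red site. On each path we mark every $\ell$-th site, with an independent uniform phase. For a red site $k$, let $k^-$ be the last marked site at or before $k$. We claim that
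\begin{equation}\label{contact}
|w_i-w_{i^*}|\le b\quad\mbox{and}\quad R_{(i^*)^-}\le b\quad\mbox{at most blue sites.}
\end{equation}
The first part follows from \eqref{cont} and dominated convergence. For the second, $R_{k^-}\le b$ at most red sites $k$. The number of blue sites with $i^*=k$ has a finite mean $\av{\cdot}$ and does not depend on $\varepsilon$ or $\delta$. A set of red sites of small density therefore has a preimage of small density. By the invariance under $T$, \eqref{contact} also holds with $T^\ell i$ in place of $i$.

Let $\vartheta$ be an independent uniform variable on $[0,1]$. Let $\mathcal F$ be the $\sigma$-field generated by $\omega$, the orientations, colors and marks, $\vartheta$, and the $\xi'_j$ with $y_j$ on a red path. Given $\mathcal F$, the signs of the $Z_i$ at marked blue sites are independent and uniform, because they involve disjoint sets of the remaining $\xi_j'$. The signs at the marked blue sites in $Q_L$ thus have conditional Shannon entropy
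\begin{equation}\label{signs}
\mathsf H(\mbox{signs}\mid\mathcal F)=\beta\,(L^d/\ell)\log2 .
\end{equation}

\emph{Step 4: a short description of the signs.} In this step, $o(1)$ refers to $L\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. An integer variable with mean absolute value $t$ has entropy at most
\[
\psi(t)=(1+t)\log(1+t)-t\log t+\min(t,1)\log2 .
\]
This function is concave and increasing, tends to zero at zero, and grows logarithmically. Consider a family of integer variables indexed by an $\mathcal F$-measurable set of mean size at most $n$, with mean total absolute value at most $M$. By Jensen's inequality, its conditional entropy given $\mathcal F$ is at most $n\psi(M/n)$.

Only differences of $w$ have been used since step 3. We may therefore add constants to $u$ and $u^\varepsilon$ so that each has maximum zero over the particles in $Q_L$. By \eqref{incr}, $\E\sum_{x_k\in Q_L}|w_k|\le CL^{d+2}$. The marked red sites in $Q_L$ split into maximal chains $k,T^\ell k,T^{2\ell}k,\dots$ contained in $Q_L$. The mean number of chains is $O(L^{d-1})$, because each ends with a jump out of $Q_L$ and $\av{|x_{T^\ell k}-x_k|}<\infty$.

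For $k$ in a chain, let $W_k$ be $w_k$ minus the sum of the $Z$'s at the earlier members of the chain. Put $n_k=\lfloor W_k/b+\vartheta\rfloor$. The \emph{code} consists of the first value of $n_k$ in each chain and of its increments along the chains. Averaging over $\vartheta$, the mean of $|n_{T^\ell k}-n_k|$ is $|W_{T^\ell k}-W_k|/b\le R_k/b$. The increments therefore have mean number at most $L^d/\ell$ and mean total absolute value at most $C\delta^{1/4}L^d/\ell$. Hence
\begin{equation}\label{code}
\mathsf H(\mbox{code}\mid\mathcal F)\le(L^d/\ell)\,\psi(C\delta^{1/4})+O(L^{d-1}\log L)=o(1)\,L^d/\ell .
\end{equation}

The $\zeta_k$ at red sites are $\mathcal F$-measurable. By \eqref{walk}, the code and $\mathcal F$ thus determine a number $\hat w_k$ with $|\hat w_k-w_k|\le b+R_{k^-}$, for every red site $k$ such that $x_{k^-}\in Q_L$. At a marked blue site $i$ in $Q_L$, we guess that $Z_i$ has the sign of $\hat w_{(T^\ell i)^*}-\hat w_{i^*}$. When this difference is undefined we guess a positive sign, which concerns a vanishing fraction of the sites as $L\to\infty$.

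When \eqref{most} holds at $i$ and \eqref{contact} holds at $i$ and $T^\ell i$, the difference is within $7b$ of $Z_i$, so the guess is correct. The blue marks are independent of these events. The mean number of wrong guesses is therefore $o(1)L^d/\ell$, and their indicators have conditional entropy $o(1)L^d/\ell$. The signs are determined by $\mathcal F$, the code and these indicators. With \eqref{code}, this contradicts \eqref{signs}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{iso}]
The lower bound follows from \eqref{slack}. Conditioning a plan on $\omega$ does not change $S(m)$. Let $m^1,m^2,m^3$ be optimal plans that are functions of $\omega$, and apply Lemma \ref{paths} to their average. The arrays $m^1-m^3$ and $m^2-m^3$ vanish outside $H$ and have zero row and column sums. Along the only possible path, the vector $(m^1_{ij}-m^3_{ij},m^2_{ij}-m^3_{ij})$ is thus constant up to sign. The subspace of $\R^2$ that it spans is a translation invariant function of $\omega$, so it is deterministic by ergodicity. The two arrays therefore satisfy a fixed nontrivial linear relation, and $S(m^1),S(m^2),S(m^3)$ are collinear.

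A rotated optimal plan is optimal. The orbit of $S(m)$ under $SO(d)$ is therefore contained in a line. It is also connected and contained in a sphere, so it is a single point. Thus the symmetric matrix $S(m)$ is scalar, and its trace gives $S(m)=G(\theta)I$.

If $\theta<1/(8\pi)$, the average of the conditional expectations of two optimal plans takes only the values $0$ and $1$. Both plans are then equal to this average.
\end{proof}

\subsection*{Appendix C: properties of the function $G$}
We prove Proposition \ref{propG}. Put $s=\sqrt\theta$ and write the steps as $s$ times fixed standard Gaussian vectors.

\emph{Regularity.} For each permutation, the saving $\sum|\xi_i|^2-\sum c_{i\Pi(i)}$ is affine in $s$. Hence $s^2-G(s^2)$ is convex in $s$, and $G$ is locally Lipschitz. The triangle inequality shows that $\sqrt{G(s^2)}$ is $1$-Lipschitz in $s$, which gives $|G'|\le\sqrt F$. By \eqref{defG}, $G\le\E C_1/d<\theta$. Also $G>0$, because the link from $x_i$ is at least as long as the distance from $x_i$ to the nearest $y_j$.

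\emph{Low crowding.} For a cycle of length $k$, with the notation of \eqref{gain}, put $\lambda^2=\sum|l_j|^2$ and $\Sigma=\sum\xi_j\cdot l_j$. Given the $x_j$, the variable $\Sigma$ has law $\mathcal N(0,\theta\lambda^2)$. The saving of the cycle is $2\Sigma-\lambda^2$, and it is nonnegative for each cycle of the optimal permutation. Let $G^L=\E C_L/(dL^d)$. We differentiate the maximal saving in $s$ and apply the Mecke formula:
\begin{align*}
1-(G^L)'(\theta)=\frac1{d\theta L^d}\,\E\sum_{\rm cycles}\Sigma
&\le\frac1{d\theta}\sum_{k\ge2}\frac1k\int\E\big[\Sigma\,1_{\{2\Sigma\ge\lambda^2\}}\big]\,dx_2\cdots dx_k\\
&=\frac1{d\sqrt{2\pi\theta}}\sum_{k\ge2}\frac1k\int\lambda\,e^{-\lambda^2/(8\theta)}\,dx_2\cdots dx_k .
\end{align*}
The Laplacian of a $k$-cycle with one vertex fixed has determinant $k$. With $q=(8\pi\theta)^{d/2}$, the weight $e^{-\lambda^2/(8\theta)}$ thus has integral $q^{k-1}k^{-d/2}$. Under the normalized weight, $\lambda^2/(4\theta)$ is a $\chi^2$ variable with $d(k-1)$ degrees of freedom. We apply the Cauchy--Schwarz inequality, integrate in $\theta$ and let $L\to\infty$, to obtain
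\begin{equation}\label{series}
1-G'(\theta)\le\sqrt{\frac2{\pi d}}\sum_{k\ge2}\frac{\sqrt{k-1}}{k^{1+d/2}}\,q^{k-1}.
\end{equation}
In particular $F\to1$ as $\theta\to0$. For $d\ge2$ and $q\le1$, the right-hand side is at most $\pi^{-1/2}\sum_{k\ge2}k^{-3/2}<0.91$. This proves (ii).

For $d=2$, the term $k=2$ equals $\pi\theta$ before the Cauchy--Schwarz inequality is applied, and the other terms sum to $O(\theta^2)$. Hence $\theta-G\le\frac\pi2\theta^2+O(\theta^3)$. Conversely, consider the pairs with $|x_1-x_2|<Rs$ that have no third point $x_i$ within distance $Rs$ of either, and exchange their links whenever this lowers the cost. The saving per unit area is
\[
\big(1-O(R^2\theta)\big)\,\frac12\int_{|l|<Rs}\E\big(2(\xi_1-\xi_2)\cdot l-2|l|^2\big)_+\,dl .
\]
Over the whole plane, half of the integral equals $\pi\theta^2$. Letting $\theta\to0$ and then $R\to\infty$, we get $2(\theta-G)\ge(\pi-o(1))\theta^2$. Thus $s^2-G(s^2)\sim\frac\pi2s^4$. This function is convex, so the equivalence can be differentiated, which proves (iii).

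\emph{Strict decrease of $F$.} Keep each particle of $\omega$ independently with probability $p<1$. The thinned configuration has crowding $p^{2/d}\theta$. Let $m^p$ be an optimal plan for it, extended by zero to the deleted particles. Then $\bar m=p^{-1}\E[m^p\mid\omega]$ is a plan for $\omega$ with cost $d\theta F(p^{2/d}\theta)$. Hence $F(p^{2/d}\theta)\ge F(\theta)$.

Suppose that equality holds. Then $\bar m$ is optimal, and by Lemma \ref{paths} each $i$ has at most two indices $j$ with $\bar m_{ij}>0$. With positive conditional probability, particle $i$ is kept and those of these indices that differ from $i$ are deleted. On this event $m^p_{ii}=1$. Thus $\bar m_{ii}>0$, and $r_{ii}=0$, for every $i$. Formula \eqref{slack} applied to the true links then gives $G=\theta$, a contradiction.

\emph{High crowding.} We rescale so that the steps have variance one and the intensity is $\theta^{d/2}$. We use \eqref{defG} and the convergence of empirical measures in the quadratic Wasserstein distance $\mathcal W_2$. For each $L$, coupling the coordinates separately,
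\[
\limsup_{\theta\to\infty}F(\theta)\le\mathcal W_2^2(x,x+\xi),
\]
where $x$ is uniform on $[0,L]$ and $\xi$ is an independent standard Gaussian variable. Let $\Phi$ be the distribution function of $x+\xi$. Then $L\Phi(x+\xi)$ is uniform on $[0,L]$, and
\[
L\Phi(y)-y=\E(\xi-y)_+-\E(\xi-L+y)_+ .
\]
This coupling gives $\mathcal W_2^2=O(1/L)$. Hence $F\to0$, which completes the proof of (i).

\end{document}
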